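\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Spectral Bounds for Pruned Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar, Steinhardt and Valiant showed that a sample from any distribution with bounded covariance has a large subset with bounded empirical covariance, and used this to learn from untrusted data. We determine exactly how far their inequality can be improved. Suppose that $\E[xx^\top]\preceq I$ in $\R^d$, and that we keep $m$ samples and discard $k$. The best possible bound on the top eigenvalue of $\sum x_ix_i^\top$ is $m+d+k+md/k$ when $k\le\sqrt{md}$, and is the Gaussian value $(\sqrt m+\sqrt d)^2$ for all larger $k$. An online rule meets this bound at every finite size while discarding at most $k$ samples in expectation. When $m,k,d$ grow proportionally, there is a distribution on which no choice of subset does asymptotically better.

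We also find the exact answer for general covariances, and when only moments of some order $0<p\le2$ are bounded. The worst distribution is always a Gaussian with a (possibly empty) atom at the origin. The same distribution shows that the clustering guarantee of Charikar, Steinhardt and Valiant has the optimal dependence on the fraction of misassigned points.
\end{abstract}

\section{Introduction}

How much of a sample must be thrown away before its top eigenvalue is as small as that of Gaussian data? Let $x_1,\dots,x_n\in\R^d$ be i.i.d.\ with $\E[xx^\top]\preceq I$. However large $n$ is, the top eigenvalue of $\frac1n\sum_ix_ix_i^\top$ can be as large as $d$ with constant probability, because a single point can have squared length $nd$. \citet{csv}, henceforth CSV, observed that this need not trouble an algorithm that tolerates outliers, since the analysis may count the offending points as adversarial. The relevant quantity is therefore the following.

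\begin{definition}[Pruned Eigenvalue]
For $\eps>0$, the \emph{$\eps$-pruned eigenvalue} of $x_1,\dots,x_n$ is
\[
\lambda_\eps=\min_{J\subseteq[n],\ |J|\ge(1-\eps)n}\ \lmax\Big(\frac1n\sum_{i\in J}x_ix_i^\top\Big).
\]
\end{definition}

Proposition~B.1 of CSV, whose case $\eps=\frac12$ is their Proposition~1.1, gives
\begin{equation}\label{eq:csv}
\lambda_\eps\le\frac4\eps\Big(1+\frac{d}{(1-\eps)n}\Big)
\end{equation}
with probability $1-e^{-\eps^2n/16}$. Their results on means, mixtures, planted partitions and exponential families all pass through this inequality, and a footnote announces a version for first moments. We ask:
\begin{quotation}
\noindent\emph{What is the exact trade-off between the number of samples discarded and the top eigenvalue of those that remain? Which distribution is hardest to prune, and does it also limit what can be learned?}
\end{quotation}

\paragraph{Our contributions.}
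We prove an upper bound on $\lambda_\eps$ for all $n$ and $d$, and a lower bound that matches it, constant included, when $n$ and $d$ grow proportionally. Write $\gamma=d/n$.
\begin{itemize}
\item \textbf{Second moments:} The right side of \eqref{eq:csv} can be replaced by $1+\gamma/\eps$. This is optimal as long as $\eps^2\le\gamma(1-\eps)$. For larger $\eps$ the Gaussian is the worst case.
\item \textbf{Lower moments:} Suppose only that each one-dimensional marginal has $p$th absolute moment at most that of $\cN(0,1)$, where $0<p\le2$. Asymptotically, exactly
\[
\tfrac2p\big(m+\sqrt{md}\big)
\]
samples are needed in the worst case to find $m$ that obey the Gaussian bound $(\sqrt m+\sqrt d)^2$. We obtain the whole trade-off below this threshold, and for general covariances.
\item \textbf{Bounded vectors:} If $\|x\|_2^2=O(d)$, then $\lambda_\eps\le(1+O(\sqrt{\gamma\log(2/\eps)}))^2$. Thus pruning turns the $\log d$ of the usual matrix concentration bounds into $\log(2/\eps)$.
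\item \textbf{Clustering:} From $n=d/\alpha$ points, of which an $\alpha$ fraction are genuine, CSV assign all but an $\eps$ fraction of the genuine points a mean with error $O(\eps^{-1}\sqrt{\log(2/\alpha)/\alpha})$. We show that every algorithm has error $\Omega(\eps^{-1}/\sqrt\alpha)$.
\end{itemize}

\paragraph{Technical highlights.}
The upper bound comes from a simple rule. We maintain a matrix $H$ that records how much room is left, and keep a new point $x$ with probability $(1-x^\top H^{-1}x)_+$. This probability cancels the denominator in the Sherman--Morrison formula. As a result, the expected change in $H^{-1}$ is bounded by a linear function of $xx^\top$, and no higher moment enters. For the lower bound, we use that a Gaussian matrix falls a constant factor short of its typical norm with probability only $e^{-\Omega(n^2)}$, while there are just $2^n$ subsets to try.

\paragraph{Related work.}
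Without pruning, the top eigenvalue converges to $(1+\sqrt\gamma)^2$ for i.i.d.\ standardized entries with a finite fourth moment \citep{ybk}. \citet{ct} extend this to dependent entries under tail conditions on projections. Non-asymptotic bounds are known for bounded vectors, with a logarithmic loss \citep{rudelson}, and under regularity slightly beyond two moments \citep{sv}. With two moments alone, \citet{mss} show that the bound $(1+\sqrt\gamma)^2$ holds with positive probability, which does not describe a typical sample.

With pruning, the closest results are \eqref{eq:csv} and the bound $O(1+\gamma\log(d)/\eps)$ of \citet{dkp}. \citet{scv} show that a set with bounded first moments has a large core with bounded second moments. For square matrices with i.i.d.\ entries, \citet{rv} and \citet{jss} reduce the norm by zeroing a small block, the latter to the optimal order. To our knowledge, no earlier work finds the constant, the extremal distribution, or the transition to Gaussian behavior.

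\paragraph{Comparison of techniques.}
Like CSV, we move a barrier in the manner of \citet{bss}. They accept a point only if a scalar potential does not increase, and Markov's inequality then forces the barrier to move faster by a factor of order $1/\eps$. We ask only that the inverse matrix not increase \emph{on average}. That idea appears in the online sparsifier of \citet{cmp}, which favors and reweights points of high leverage; our rule rejects such points and uses no weights. Our passage from $p$th to second moments is a form of the factorization argument of \citet{maurey}, and for $p=1$ it is close to the minimax argument of \citet{scv}. The potential that we use for bounded vectors is due to \citet{alo} and \citet{ls}.

\paragraph{Outline.}
Section~\ref{sec:results} states the results. Section~\ref{sec:alg} gives the pruning rule, Section~\ref{sec:proof} analyzes it, and Section~\ref{sec:bounded} adapts it to bounded vectors. Section~\ref{sec:lower} proves the two lower bounds, and Section~\ref{sec:apps} proves the corollaries.

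\section{Main Results and Implications}\label{sec:results}

Throughout, $x_1,\dots,x_n$ are independent copies of $x\in\R^d$, and $\gamma=d/n$, $0<\eps<1$, $0<p\le2$, and $\Sigma\succ0$. We write $\|\cdot\|$ for the operator norm. Call $x$ \emph{$(p,\Sigma)$-bounded} if
\[
\E|\ip xu|^p\le\E|\ip gu|^p\quad\text{for all }u\in\R^d,\qquad\text{where }g\sim\cN(0,\Sigma).
\]
For $p=2$ this says $\E[xx^\top]\preceq\Sigma$. In applications, $x$ is a data point minus its mean.

\paragraph{The extremal family.}
For $0<q\le1$, let $P_q$ be the law of $q^{-1/p}\xi g$, where $\xi\sim\mathrm{Bernoulli}(q)$ is independent of $g$. Each $P_q$ is $(p,\Sigma)$-bounded. Define
\[
\kappa(t)=\frac1n\tr\big(t\Sigma(I-t\Sigma)^{-1}\big),\qquad
\cE(a)=\inf_{0<t<1/\|\Sigma\|}\frac{a+\kappa(t)}t\quad(a\ge0).
\]
Here $\cE(a)$ is the classical formula for the upper spectral edge of $\frac1n\sum_{i\le an}g_ig_i^\top$. Pruning a sample from $P_q$ leaves at least about $(q-\eps)n$ nonzero points, which suggests the value
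\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(\eps)=\max_{\eps\le q\le1}\ q^{-2/p}\,\cE(q-\eps).
\end{equation}

\paragraph{Values of $\Lambda$: examples.}
For $\Sigma=I$ we have $\cE(a)=(\sqrt a+\sqrt\gamma)^2$. With $a=q-\eps$, the derivative of the expression in \eqref{eq:Lambda} has the sign of
\[
\tfrac p2\eps-(1-\tfrac p2)a-\sqrt{a\gamma},
\]
which decreases strictly in $a$. This gives the following values.

\emph{Second moments:} For $p=2$ the maximum is at $a=\min(\eps^2/\gamma,1-\eps)$, so
\[
\Lambda=\begin{cases}1+\gamma/\eps&\text{if }\eps^2\le\gamma(1-\eps),\\
(\sqrt{1-\eps}+\sqrt\gamma)^2&\text{otherwise.}\end{cases}
\]
In both cases $\Lambda\le1+\gamma/\eps$. Setting $k=\eps n$ and $m=n-k$ turns $n\Lambda$ into the formula in the abstract.

\emph{First moments:} The condition $\E|\ip xu|\le\|u\|_2$ corresponds to $p=1$ and $\Sigma=\frac\pi2I$. For $\eps\le\frac12$ the maximum is at $\sqrt a=\sqrt{\gamma+\eps}-\sqrt\gamma$, so
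\[
\Lambda=\frac{\pi}{8\eps^2}\big(\sqrt\gamma+\sqrt{\gamma+\eps}\big)^2.
\]

\emph{The Gaussian phase:} For $\Sigma=I$, any $p$, and $m=(1-\eps)n$, the maximum is at $q=1$ exactly when $n\ge\frac2p(m+\sqrt{md})$. In that case $n\Lambda=(\sqrt m+\sqrt d)^2$, and otherwise $n\Lambda$ is strictly larger.

\subsection{Main Results}

Our first result says that every distribution can be pruned to the level $\Lambda$.

\begin{theorem}\label{thm:upper}
Let $x$ be $(p,\Sigma)$-bounded. There is an online randomized rule that discards each sample with probability at most $\eps$, and whose kept set $J$ always satisfies
\[
\lmax\Big(\frac1n\sum_{i\in J}x_ix_i^\top\Big)\le\Lambda.
\]
Moreover, for every $\eta>0$, we have $\lambda_{\eps+\eta}\le\Lambda$ with probability at least $1-e^{-2\eta^2n}$.
\end{theorem}

The discard probability is over both the sample and the rule's coins. For $p=2$ the rule is efficient and needs only $\Sigma$, $n$ and $\eps$. For $p<2$ it also depends on the law of $x$. Our second result says that no method of pruning, online or not, does better.

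\begin{theorem}\label{thm:lower}
Fix $p$, $\eps$, and $\eta>0$. Let $n\to\infty$ with $d/n$ tending to a limit in $(0,\infty)$. Suppose that the empirical eigenvalue distribution of $\Sigma$ converges weakly to $\nu$, and that $\|\Sigma\|\to\max\operatorname{supp}\nu\in(0,\infty)$. Then for some $q$, samples from $P_q$ satisfy $\lambda_\eps\ge\Lambda-\eta$ with probability $1-e^{-\Omega(n)}$.
\end{theorem}

Since $\cE$ is concave and non-negative, rescaling $a$ by $\frac{1-\eps}{1-\eps'}$ shows that $\Lambda(\eps')\le(\frac{\eps}{\eps'})^{2/p}\frac{1-\eps'}{1-\eps}\Lambda(\eps)$ for $\eps'<\eps$. So the slack $\eta$ in Theorem~\ref{thm:upper} is harmless, and in this limit the worst-case value of $\lambda_\eps$ is $\Lambda+o(1)$. We do not claim optimality outside the proportional limit.

\paragraph{Bounded vectors.}
For small $\eps$, the extremal distribution consists of rare, long vectors. When these are excluded, the dependence on $\eps$ improves exponentially.

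\begin{theorem}\label{thm:bounded}
Suppose that $\E[xx^\top]\preceq I$ and $\|x\|_2^2\le Rd$ almost surely, with $R\ge1$. Then both conclusions of Theorem~\ref{thm:upper} hold with $\Lambda$ replaced by
$\big(1+\sqrt{eR\gamma\lceil\log(1/\eps)\rceil}\big)^2$.
\end{theorem}

\subsection{Implications}

\paragraph{Keeping half of the sample.}
Proposition~1.1 of CSV bounds the average of $x_ix_i^\top$ over at least half of the sample by $24I$. The next corollary has the same sample size and failure probability. It shows that their constant remains valid under first moments alone.

\begin{corollary}\label{cor:half}
Let $n\ge d$. With probability at least $1-e^{-n/64}$, some $J$ of size $\lceil n/2\rceil$ satisfies $\frac1{|J|}\sum_{i\in J}x_ix_i^\top\preceq CI$, where $C=7$ if $\E[xx^\top]\preceq I$, and $C=23$ if $\E|\ip xu|\le\|u\|_2$ for all $u$. For subsets of this size and $n=d\to\infty$, the infima of the constants achievable with probability $1-o(1)$ are $6$ and $\pi(\frac52+\sqrt6)$, respectively.
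\end{corollary}

\paragraph{Robust mean estimation.}
Filtering algorithms estimate a mean to error $O(\delta)$ whenever the clean data have a large subset with the two properties below \citep[see][]{dkp}. That paper obtains such a subset with an extra factor $\log(\tr\Sigma/\|\Sigma\|)$ on the trace term, and asks whether the logarithm is needed. It is not. (This consequence uses only the order of magnitude of our bound.)

\begin{corollary}\label{cor:stable}
Let $x$ have mean $0$ and covariance $\Sigma$, and put $\delta^2=\eps\|\Sigma\|+\tr(\Sigma)/n$. With probability at least $1-5\cdot2^{-\eps n/3}$, some $J$ with $|J|\ge(1-\eps)n$ satisfies
\[
\lmax\Big(\frac1n\sum_{i\in J}x_ix_i^\top\Big)\le\frac{12\delta^2}\eps
\qquad\text{and}\qquad\Big\|\frac1n\sum_{i\in J}x_i\Big\|_2=O(\delta).
\]
\end{corollary}

\paragraph{Clustering untrusted data.}
In the model of CSV, $\alpha n$ genuine points are drawn from a distribution with mean $\mu$ and covariance at most $I$. An adversary sees them and supplies the other $(1-\alpha)n$ points. For $n\ge d/\alpha$, their Corollary~2.6 assigns a candidate mean to every point, so that all but $\eps\alpha n$ genuine points receive one within $O(\eps^{-1}\sqrt{\log(2/\alpha)/\alpha})$ of $\mu$. One factor of $\eps^{-1/2}$ comes from \eqref{eq:csv}, and might look like an artifact of the spectral approach. The distribution $P_q$ shows that no algorithm avoids it.

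\begin{theorem}\label{thm:cluster}
Let $\alpha\le\frac12$, $\eps\le\frac1{16}$, $\alpha n\in\mathbb N$, $\eps\alpha^2n\ge1$, and $d\ge64\log(2/\alpha)$. Consider any algorithm that assigns a vector $\hat\mu_i$ to each point $i$. There are a distribution with mean $\mu$ and covariance $I$, and an adversary, such that with probability at least $\frac14$, more than $\eps\alpha n$ genuine points have
\[
\|\hat\mu_i-\mu\|_2\ge\frac1{40\,\eps\sqrt\alpha}\sqrt{\frac d{\alpha n}}.
\]
\end{theorem}

At $n=d/\alpha$ this matches their guarantee up to $O(\sqrt{\log(2/\alpha)})$, with no limit on the number of candidate means. CSV remark that $1/\eps$ may be traded for $\sqrt{\log(n)/\eps}$. Taking $\alpha=\frac12$, $n=2d$ and $\eps=n^{-1/4}$ shows that this requires a further hypothesis. One that suffices is $\|x-\mu\|_2^2=O(d)$. Under it, using Theorem~\ref{thm:bounded} in place of \eqref{eq:csv} in their proof replaces $1/\eps$ by $\sqrt{\log(2/\eps)/\eps}$.

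\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:prune} receives positive semidefinite matrices $X_1,\dots,X_n$ whose expectations are at most $M$. It starts with an allowance $B\succ0$, gains $M$ at every step, and pays $X_i$ whenever it keeps item $i$. The matrix $G_i$ is the unspent balance. An item is rejected with probability equal to the largest fraction of the balance that it would use in any direction, capped at one. For $X_i=x_ix_i^\top$, this fraction is $x_i^\top H_i^{-1}x_i$.

\begin{algorithm}[ht]
\caption{Online pruning}\label{alg:prune}
\begin{algorithmic}[1]
\State $G_0\gets B$, \ $J\gets\emptyset$
\For{$i=1,\dots,n$}
\State $H_i\gets G_{i-1}+M$
\State $\ell_i\gets\|H_i^{-1/2}X_iH_i^{-1/2}\|$
\State With probability $(1-\ell_i)_+$, add $i$ to $J$ and set $G_i\gets H_i-X_i$
\State Otherwise set $G_i\gets H_i$
\EndFor
\State \Return $J$
\end{algorithmic}
\end{algorithm}

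\paragraph{Thinning.}
Before running the algorithm, we thin the sample using a function $\theta:\R^d\to[0,1]$. That is, we draw independent $\zeta_i\sim\mathrm{Bernoulli}(\theta(x_i))$ and pass on $X_i=\zeta_ix_ix_i^\top$. A sample is kept if $\zeta_i=1$ and the algorithm keeps $X_i$. For $p<2$, thinning is what makes the second moment finite.

\section{Approach and Proof Outline}\label{sec:proof}

\subsubsection*{Warm-up: One Dimension}

Suppose the balance is $h$ and an item costs $X<h$. The expected reciprocal of the new balance is
\[
\Big(1-\frac Xh\Big)\frac1{h-X}+\frac Xh\cdot\frac1h=\frac1h+\frac X{h^2}.
\]
This is linear in $X$, so its average is at most $1/h+M/h^2\le1/(h-M)$, the reciprocal of the previous balance. Since the rejection probability is at most $M/h$, it stays below $M/B$ on average forever.

\subsubsection*{Proof Overview}

The same calculation works for matrices, with no loss.

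\begin{lemma}\label{lem:barrier}
Let $X_1,\dots,X_n\succeq0$ be independent with $\E X_i\preceq M$, and let $B\succ0$. Algorithm~\ref{alg:prune} always returns a set with $\sum_{i\in J}X_i\prec B+nM$, and $\Pr[i\notin J]\le\tr(MB^{-1})$ for every $i$.
\end{lemma}

Next we need to know how much thinning it takes to reach a given second moment.

\begin{lemma}\label{lem:thin}
Let $x$ be $(p,\Sigma)$-bounded, $0<\rho\le p/2$, and $0<q\le1$. There is a measurable $\theta:\R^d\to[0,1]$ such that
\[
\E[\theta(x)xx^\top]\preceq\rho q^{1-1/\rho}\,\Sigma\qquad\text{and}\qquad\E[1-\theta(x)]\le(1-\rho)q.
\]
\end{lemma}

It remains to divide the budget $\eps$ between the two stages. The right division is given by the optimality condition for the worst $P_q$, and this is why the upper and lower bounds agree.

\begin{lemma}\label{lem:saddle}
There are $q\in(\eps,1]$, $\rho\in(0,p/2]$ and $t\in(0,1/\|\Sigma\|)$, with $q=1$ or $\rho=p/2$, such that
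\[
(1-\rho)q+\kappa(t)=\eps\qquad\text{and}\qquad\rho q^{1-1/\rho}=\Lambda t.
\]
\end{lemma}

Finally, a guarantee in expectation for some rule gives one with high probability for the best subset.

\begin{lemma}\label{lem:conc}
Suppose a randomized rule always returns $J$ with $\sum_{i\in J}x_ix_i^\top\preceq n\lambda I$, and $\E|J|\ge(1-\eps)n$. Then $\Pr[\lambda_{\eps+\eta}>\lambda]\le e^{-2\eta^2n}$.
\end{lemma}

We now prove the four lemmas and then combine them.

\subsubsection*{Proof of Lemma~\ref{lem:barrier}}

An item is kept only if $\ell_i<1$, so $G_i\succ0$ throughout. The first claim follows from $G_n=B+nM-\sum_{i\in J}X_i$.

Condition on the first $i-1$ steps. Put $Y=H_i^{-1/2}X_iH_i^{-1/2}$ and $C=H_i^{-1/2}MH_i^{-1/2}$, so that $\E Y\preceq C\prec I$. The matrix $H_i^{1/2}G_i^{-1}H_i^{1/2}$ equals $(I-Y)^{-1}$ if the item is kept, and $I$ otherwise. When $\ell_i<1$, its average over the coin is
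\[
I+(1-\ell_i)\,Y(I-Y)^{-1}\preceq I+Y,
\]
because the eigenvalues of $Y$ lie in $[0,\ell_i]$. When $\ell_i\ge1$ the average is $I$, and the same bound holds. Averaging over $X_i$ as well,
\[
\E\big[H_i^{1/2}G_i^{-1}H_i^{1/2}\big]\preceq I+C\preceq(I-C)^{-1}=H_i^{1/2}G_{i-1}^{-1}H_i^{1/2}.
\]
Thus the conditional expectation of $G_i^{-1}$ is at most $G_{i-1}^{-1}$. Removing the conditioning and inducting gives $\E H_i^{-1}\preceq\E G_{i-1}^{-1}\preceq B^{-1}$. Since $X_i$ is independent of $H_i$,
\[
\Pr[i\notin J]\le\E\ell_i\le\E\tr(X_iH_i^{-1})\le\tr(MB^{-1}).
\]

\subsubsection*{Proof of Lemma~\ref{lem:thin}}

Let $\cK$ be the set of pairs $(M,v)$, with $M$ symmetric and $v\in\R$, such that some $\theta$ has $\E[\theta xx^\top]\preceq M$ and $\E[1-\theta]\le v$. This set is convex and non-empty. It is also closed. Indeed, if $(M_j,v_j)\to(M,v)$, a subsequence of the corresponding $\theta_j$ converges weakly in $L^2$ to some $[0,1]$-valued $\theta$. Then $\E[1-\theta]\le v$ and $\E[\theta xx^\top\mathbf 1\{\|x\|_2\le L\}]\preceq M$ for every $L$, and we let $L\to\infty$.

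If the lemma fails, a hyperplane strictly separates the target pair from $\cK$. So for some symmetric $Z$ and real $z$,
\begin{equation}\label{eq:sep}
\rho q^{1-1/\rho}\tr(Z\Sigma)+(1-\rho)qz<\inf_{(M,v)\in\cK}\big(\tr(ZM)+zv\big).
\end{equation}
Since $\cK$ is closed upwards, $Z\succeq0$ and $z\ge0$. Let $W=x^\top Zx$. Taking $\theta=\mathbf 1\{W\le z,\ \|x\|_2\le L\}$ and $L\to\infty$ shows that the right side of \eqref{eq:sep} is at most $\E\min(W,z)$.

Let $c_p=\E|\cN(0,1)|^p$, and let $h\sim\cN(0,Z)$ be independent of $x$. Integrating in both orders and using Jensen's inequality,
\[
c_p\,\E W^{p/2}=\E|\ip hx|^p\le c_p\,\E(h^\top\Sigma h)^{p/2}\le c_p\tr(Z\Sigma)^{p/2}.
\]
As $\rho\le p/2$, this gives $\E W^\rho\le\tr(Z\Sigma)^\rho$. Now $\min(W,z)\le W^\rho z^{1-\rho}$, so
\[
\E\min(W,z)\le\big(q^{1-1/\rho}\tr(Z\Sigma)\big)^\rho(qz)^{1-\rho}\le\rho q^{1-1/\rho}\tr(Z\Sigma)+(1-\rho)qz
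\]
by the weighted AM--GM inequality. This contradicts \eqref{eq:sep}.

\subsubsection*{Proof of Lemma~\ref{lem:saddle}}

Let $s_1,\dots,s_d$ be the eigenvalues of $\Sigma$. For $a>0$, the function
\[
t\mapsto\frac{a+\kappa(t)}t=\frac at+\frac1n\sum_j\frac{s_j}{1-ts_j}
\]
has positive second derivative and diverges at both ends of $(0,1/\|\Sigma\|)$. It therefore has a unique minimizer $t_a$, which is smooth in $a$, and $\cE'(a)=1/t_a$. The first-order condition gives $a/t_a^2\ge\frac1n\tr(\Sigma^2)$, so $\cE'(a)\to\infty$ as $a\downarrow0$. Also $\cE$ is continuous at $0$, being non-decreasing and an infimum of continuous functions. Hence the maximum in \eqref{eq:Lambda} is attained at some $q>\eps$.

For this $q$, put $a=q-\eps$ and $t=t_a$, and define $\rho>0$ by
\[
\rho q=t\,\cE(a)=a+\kappa(t).
\]
This gives the first identity. The logarithmic derivative of $q^{-2/p}\cE(q-\eps)$ at the maximizer equals
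\[
-\frac2{pq}+\frac1{t\,\cE(a)}=\frac1q\Big(\frac1\rho-\frac2p\Big).
\]
It is non-negative, and vanishes unless $q=1$. Thus $\rho\le p/2$, with equality unless $q=1$. In either case $q^{-1/\rho}=q^{-2/p}$, and so $\rho q^{1-1/\rho}=q^{-2/p}\,t\,\cE(a)=\Lambda t$.

\subsubsection*{Proof of Lemma~\ref{lem:conc}}

Let $D$ be the least number of samples whose removal leaves $\sum x_ix_i^\top\preceq n\lambda I$. By assumption $\E D\le\eps n$. Changing one sample changes $D$ by at most $1$, since that sample can be removed as well. McDiarmid's inequality gives $\Pr[D>(\eps+\eta)n]\le e^{-2\eta^2n}$.

\subsubsection*{Proof of Theorem~\ref{thm:upper}}

Take $q,\rho,t$ from Lemma~\ref{lem:saddle}, and thin with the function $\theta$ from Lemma~\ref{lem:thin}. When $p=2$ we have $q=1$ or $\rho=1$, so the constant $\theta=\rho$ will do. The thinned matrices satisfy $\E X_i\preceq\Lambda t\Sigma$. Run Algorithm~\ref{alg:prune} with
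\[
M=\Lambda t\Sigma,\qquad B=n\Lambda(I-t\Sigma)\succ0.
\]
By Lemma~\ref{lem:barrier}, the kept matrices sum to at most $B+nM=n\Lambda I$. Each sample is lost in one of the two stages with probability at most
\[
(1-\rho)q+\tr(MB^{-1})=(1-\rho)q+\kappa(t)=\eps.
\]
Lemma~\ref{lem:conc} gives the last claim.

\section{Pruning Bounded Vectors}\label{sec:bounded}

A bound on $\|x\|_2$ lets us control high moments of $x^\top H^{-1}x$ by $\tr(H^{-j})$. We therefore track this potential, and reject only the points for which $x^\top H^{-1}x$ exceeds a threshold. We use the Lieb--Thirring inequality: $\tr\big((A^{1/2}CA^{1/2})^j\big)\le\tr(A^jC^j)$ for $A,C\succeq0$ and integers $j\ge1$.

\subsubsection*{Proof of Theorem~\ref{thm:bounded}}

Let $j=\lceil\log(1/\eps)\rceil$. For $\tau\in(0,1)$ to be chosen, put $c=1/(1-\tau)$ and $b=ejRd/\tau$. Run Algorithm~\ref{alg:prune} on $X_i=x_ix_i^\top$ with $B=bI$ and $M=cI$, but now keep $i$ exactly when $\ell_i\le\tau/j$. As before $G_i\succ0$, so the kept sum is at most $(cn+b)I$. For the best $\tau$, we have $cn+b=(\sqrt n+\sqrt{ejRd})^2$, as required.

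To bound the rejection probability, let $y=H_i^{-1/2}x_i$, so that $\|y\|_2^2=\ell_i$. If $i$ is kept, then $(1-\ell_i)^{-j}\le(1-j\ell_i)^{-1}\le1+jc\ell_i$, and hence $(I-yy^\top)^{-j}\preceq I+jc\,yy^\top$. The Lieb--Thirring inequality then gives
\[
\tr(G_i^{-j})\le\tr(H_i^{-j})+jc\,x_i^\top H_i^{-j-1}x_i.
\]
This also holds if $i$ is rejected. The conditional expectation of the right side is at most
\[
\tr(H_i^{-j})+jc\tr(H_i^{-j-1})\le\tr\big((H_i-cI)^{-j}\big)=\tr(G_{i-1}^{-j}),
\]
by convexity of $h\mapsto h^{-j}$. Therefore $\E\tr(H_i^{-j})\le\E\tr(G_{i-1}^{-j})\le db^{-j}$.

Jensen's inequality in the eigenbasis of $H_i$ gives $\ell_i^j\le\|x_i\|_2^{2(j-1)}x_i^\top H_i^{-j}x_i$. Thus $\E\ell_i^j\le(Rd)^{j-1}db^{-j}\le(Rd/b)^j$, and
\[
\Pr[\ell_i>\tau/j]\le\Big(\frac{jRd}{\tau b}\Big)^j=e^{-j}\le\eps.
\]
Lemma~\ref{lem:conc} completes the proof.

\section{Lower Bounds}\label{sec:lower}

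We first show that samples from $P_q$ cannot be pruned below $\Lambda$. In the setting of Theorem~\ref{thm:lower}, let $\gamma_\infty=\lim d/n$ and $s_+=\max\operatorname{supp}\nu$, and define
\[
\cE_\infty(a)=\inf_{0<t<1/s_+}\Big(\frac at+\gamma_\infty\int\frac s{1-ts}\,d\nu(s)\Big).
\]
We use the generalized Marchenko--Pastur law and the description of its support.

\begin{fact}[\citealp{silverstein,sc}]\label{fact:mp}
Let $a>0$ and $m=\lfloor an\rfloor$, and let $g_1,\dots,g_m\sim\cN(0,\Sigma)$ be independent. The empirical eigenvalue distribution of $\frac1n\sum_{i\le m}g_ig_i^\top$ converges weakly in probability to a fixed law whose support has right endpoint $\cE_\infty(a)$.
\end{fact}

To bring the top eigenvalue below this endpoint, a constant fraction of all the eigenvalues must move. A standard concentration argument shows that this is extremely unlikely.

\begin{lemma}\label{lem:rigid}
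In the setting of Fact~\ref{fact:mp}, for fixed $0<\lambda<\cE_\infty(a)$,
\[
\Pr\Big[\lmax\Big(\frac1n\sum_{i\le m}g_ig_i^\top\Big)\le\lambda\Big]\le e^{-\Omega(n^2)}.
\]
\end{lemma}

For Theorem~\ref{thm:cluster}, the adversary splits the rare Gaussian points into small groups. The empirical mean of a group is far from $\mu$, and the adversary uses it to place a second cluster that explains the group equally well. As in the lower bound of \citet{steinhardt} for semi-random planted clique, we first describe a symmetric instance with overlapping candidates, and then check that an adversary can simulate it.

\subsubsection*{Proof of Lemma~\ref{lem:rigid}}

Write the matrix with rows $g_i$ as $\Gamma\Sigma^{1/2}$, where $\Gamma$ has independent $\cN(0,1)$ entries, and let $\sigma_l$ denote its singular values. Its Frobenius distance to the set of matrices of operator norm at most $\sqrt{\lambda n}$ is
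\[
\Psi(\Gamma)=\Big(\sum_l\big(\sigma_l-\sqrt{\lambda n}\big)_+^2\Big)^{1/2}.
\]
Fix $\lambda'\in(\lambda,\cE_\infty(a))$. By Fact~\ref{fact:mp}, with probability tending to one, $\Omega(n)$ of the $\sigma_l$ exceed $\sqrt{\lambda'n}$. So the median of $\Psi$ is $\Omega(n)$. The function $\Psi$ is $\|\Sigma\|^{1/2}$-Lipschitz, and Gaussian concentration gives $\Pr[\Psi=0]\le e^{-\Omega(n^2)}$.

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

Define $\Lambda_\infty$ by \eqref{eq:Lambda} with $\cE_\infty$ in place of $\cE$. If $a_n\to a$, evaluating at any fixed $t<1/s_+$ shows that $\limsup\cE(a_n)\le\cE_\infty(a)$. Applying this along convergent subsequences of maximizers gives $\limsup\Lambda\le\Lambda_\infty$. Like $\cE$, the function $\cE_\infty$ is continuous on $[0,\infty)$. We can therefore fix $q\in(\eps,1]$, $a\in(0,q-\eps)$ and $\lambda\in(0,\cE_\infty(a))$ with $q^{-2/p}\lambda\ge\Lambda_\infty-\eta/2$.

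Let $x_i=q^{-1/p}\xi_ig_i$ be samples from $P_q$, and let $m=\lfloor an\rfloor$. With probability $1-e^{-\Omega(n)}$, at least $(a+\eps)n$ indices have $\xi_i=1$. By Lemma~\ref{lem:rigid}, with probability $1-2^ne^{-\Omega(n^2)}$, every $T\subseteq[n]$ of size $m$ has $\lmax(\frac1n\sum_{i\in T}g_ig_i^\top)>\lambda$. When both events occur, every $J$ of size at least $(1-\eps)n$ contains such a $T$ on which $\xi_i=1$. Hence $\lambda_\eps\ge q^{-2/p}\lambda\ge\Lambda-\eta$ for large $n$.

\subsubsection*{Proof of Theorem~\ref{thm:cluster}}

Set $N=\alpha n$, $r=\lfloor1/\alpha\rfloor$, $q=16\eps$, and $s=\lceil4\eps N/(r-1)\rceil$. Since $\eps N\ge1/\alpha$ and $r-1\ge1/(3\alpha)$,
\begin{equation}\label{eq:sizes}
4\eps N\le(r-1)s\le8\eps N=qN/2,\qquad qs\le384\,\eps^2\alpha N.
\end{equation}
The genuine distribution will be that of $\mu+\xi g/\sqrt q$, with $\xi\sim\mathrm{Bernoulli}(q)$ and $g\sim\cN(0,I)$. It has covariance $I$.

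\paragraph{A symmetric instance.}
We build overlapping sets $I_1,\dots,I_r$ of $N$ points each.
\begin{enumerate}
\item Draw $\mu_1,\dots,\mu_r$ independently from $\cN(0,I/(qs))$.
\item For each pair $a<b$, draw fresh $z_1,\dots,z_s\sim\cN(0,I/q)$, with average $\bar z$. Create the $s$ \emph{shared} points $\mu_a+\mu_b+z_l-\bar z$, and put them in both $I_a$ and $I_b$.
\item For each $a$, draw $T_a\sim\mathrm{Binomial}(N,q)$ conditioned on $T_a\ge(r-1)s$. Complete $I_a$ with $T_a-(r-1)s$ fresh draws from $\cN(\mu_a,I/q)$ and $N-T_a$ copies of $\mu_a$.
\item There are now at most $rN\le n$ points. Pad with zeros and shuffle. Choose $A\in[r]$ uniformly and independently, and declare that $I_A$ is genuine and $\mu=\mu_A$.
\end{enumerate}

\paragraph{The algorithm fails on this instance.}
Put $\Delta=\sqrt{d/(qs)}$. Since $\Pr[\chi_d^2<d/2]\le e^{-d/16}$, all pairs satisfy $\|\mu_a-\mu_b\|_2\ge\Delta$, except with probability $\binom r2e^{-d/16}\le\frac1{128}$. Suppose they do. Then the vector assigned to a shared point is at distance at least $\Delta/2$ from one of its two centers.

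Let $F_a$ be the fraction of the shared points of $I_a$ whose assigned vector is at distance at least $\Delta/2$ from $\mu_a$. The average of the $F_a$ is at least $\frac12$, so $F_a>\frac14$ for at least a third of the indices $a$. Since $A$ is independent of everything else, $F_A>\frac14$ with probability at least $\frac13\cdot\frac{127}{128}$. By \eqref{eq:sizes}, more than $\eps N$ genuine points then have error at least
\[
\frac\Delta2\ge\frac1{40\,\eps\sqrt\alpha}\sqrt{\frac dN}.
\]

\paragraph{An adversary can simulate it.}
Condition on $A=a$ and on $\mu_a$. The points shared with $I_b$ differ from $\mu_a$ by $\mu_b+z_l-\bar z$. The vector $\mu_b$ has the same law as $\bar z$, and each of them is independent of the residuals $z_l-\bar z$. These differences are therefore independent $\cN(0,I/q)$ vectors, and they are independent across $b$. So the points of $I_a$, in their shuffled order, are distributed as $N$ genuine samples conditioned on $\sum_i\xi_i\ge(r-1)s$. By \eqref{eq:sizes} and a Chernoff bound, this event has probability at least $1-e^{-qN/8}\ge1-e^{-4}$.

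Now draw $\mu\sim\cN(0,I/(qs))$ and an unconditioned genuine sample. If the event occurs, the adversary draws the rest of the instance from its conditional law given $\mu$ and the genuine points. The algorithm then fails with probability at least $(1-e^{-4})\cdot\frac13\cdot\frac{127}{128}>\frac14$. By averaging, the same holds for some fixed $\mu$.

\section{Applications}\label{sec:apps}

\subsubsection*{Proof of Corollary~\ref{cor:half}}

Apply Theorem~\ref{thm:upper} with $\eta=1/\sqrt{128}$ and $\eps=\frac12-\eta>0.41$, and remove further points until $\lceil n/2\rceil$ remain. Their average is at most $2\Lambda I$. Since $\gamma\le1$, the examples of Section~\ref{sec:results} bound $2\Lambda$ by
\[
2\Big(1+\frac1{0.41}\Big)<7\qquad\text{and}\qquad\frac{\pi(1+\sqrt{1.41})^2}{4(0.41)^2}<23
\]
in the two cases. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the limiting constants are the values of $2\Lambda$ at $\gamma=1$ and $\eps=\frac12$. These are $6$ and $\pi(1+\sqrt{3/2})^2=\pi(\frac52+\sqrt6)$.

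\subsubsection*{Proof of Corollary~\ref{cor:stable}}

Let $B=\frac6\eps\tr(\Sigma)I$. Let $\mathcal A$ be the set of $n$-tuples from which at most $\eps n/3$ points can be removed to leave $\sum x_ix_i^\top\preceq B+n\Sigma$. By Lemma~\ref{lem:barrier} and Markov's inequality, $\Pr[\mathcal A]\ge\frac12$.

Theorem~3.1.1 of \citet{talagrand} says that, except with probability $2^{-k}/\Pr[\mathcal A]^2$, there are $y,y'\in\mathcal A$ such that $x_i\in\{y_i,y_i'\}$ for all but at most $k$ indices. Take $k=\eps n/3$. Remove these indices, together with those removed from $y$ and from $y'$. The remaining set $J$ has $|J|\ge(1-\eps)n$ and
\[
\sum_{i\in J}x_ix_i^\top\preceq2(B+n\Sigma)\preceq\frac{12n\delta^2}{\eps}I.
\]

For the mean we use a truncation argument, as in \citet{lm}. Let $\psi$ clip its argument to $[-b,b]$, where $b=\delta/\eps$, so that $|z-\psi(z)|\le z^2/b$. For a unit vector $u$ we have $|\E\psi(\ip ux)|\le\|\Sigma\|/b\le\delta$. Hence
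\[
\sum_{i\in J}\ip u{x_i}\le\sum_{i=1}^n\psi(\ip u{x_i})+\eps nb+\frac1b\sum_{i\in J}\ip u{x_i}^2\le V+14n\delta,
\]
where $V=\sup_{\|u\|_2=1}\sum_{i=1}^n\big(\psi(\ip u{x_i})-\E\psi(\ip ux)\big)$. Symmetrization and contraction give $\E V\le2\sqrt{n\tr\Sigma}\le2n\delta$. The summands are bounded by $2b$ and have variance at most $\|\Sigma\|$. The inequality of \citet{bousquet} therefore gives $V=O(\E V+\sqrt{n\|\Sigma\|w}+bw)$ with probability at least $1-e^{-w}$. Taking $w=\eps n$ yields $V=O(n\delta)$. The total failure probability is at most $4\cdot2^{-\eps n/3}+e^{-\eps n}\le5\cdot2^{-\eps n/3}$.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu et al.(2015)]{alo} Z.~Allen-Zhu, Z.~Liao, and L.~Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In \emph{STOC}, 2015.
\bibitem[Batson et al.(2012)]{bss} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.
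\bibitem[Bousquet(2002)]{bousquet} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.}, 334, 2002.
\bibitem[Chafa\"{\i} and Tikhomirov(2018)]{ct} D.~Chafa\"{\i} and K.~Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields}, 170, 2018.
\bibitem[Charikar et al.(2017)]{csv} M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. In \emph{STOC}, 2017. Numbering follows arXiv:1611.02315.
\bibitem[Cohen et al.(2016)]{cmp} M.~B. Cohen, C.~Musco, and J.~Pachocki. Online row sampling. In \emph{APPROX}, 2016.
\bibitem[Diakonikolas et al.(2020)]{dkp} I.~Diakonikolas, D.~Kane, and A.~Pensia. Outlier robust mean estimation with subgaussian rates via stability. In \emph{NeurIPS}, 2020.
\bibitem[Jain et al.(2022)]{jss} V.~Jain, A.~Sah, and M.~Sawhney. Optimal and algorithmic norm regularization of random matrices. \emph{Proc. Amer. Math. Soc.}, 150, 2022.
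\bibitem[Lee and Sun(2015)]{ls} Y.~T. Lee and H.~Sun. Constructing linear-sized spectral sparsification in almost-linear time. In \emph{FOCS}, 2015.
\bibitem[Lugosi and Mendelson(2021)]{lm} G.~Lugosi and S.~Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Marcus et al.(2015)]{mss} A.~Marcus, D.~Spielman, and N.~Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182, 2015.
\bibitem[Maurey(1974)]{maurey} B.~Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque}, 11, 1974.
\bibitem[Rebrova and Vershynin(2018)]{rv} E.~Rebrova and R.~Vershynin. Norms of random matrices: local and global problems. \emph{Adv. Math.}, 324, 2018.
\bibitem[Rudelson(1999)]{rudelson} M.~Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.}, 164, 1999.
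\bibitem[Silverstein(1995)]{silverstein} J.~W. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.}, 55, 1995.
\bibitem[Silverstein and Choi(1995)]{sc} J.~W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.}, 54, 1995.
\bibitem[Srivastava and Vershynin(2013)]{sv} N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\eps$ moments. \emph{Ann. Probab.}, 41, 2013.
\bibitem[Steinhardt(2017)]{steinhardt} J.~Steinhardt. Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv:1704.05120, 2017.
\bibitem[Steinhardt et al.(2018)]{scv} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. In \emph{ITCS}, 2018.
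\bibitem[Talagrand(1995)]{talagrand} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.
\bibitem[Yin et al.(1988)]{ybk} Y.~Q. Yin, Z.~D. Bai, and P.~R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields}, 78, 1988.
\end{thebibliography}

\end{document}
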